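# A Simple Proof for Communication-Efficient Publication of Sparse Vectors under Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hillebrand, Suppakitpaisarn and Shibuya showed that the randomized response of a vector with $d$ non-trivial entries can be reproduced exactly from $O(\varepsilon d)$ expected bits. The encoding takes $O(d)$ expected time and satisfies $2\alpha\varepsilon$-metric differential privacy, for any fixed $\alpha>1$. Their proof rests on the Poisson private representation. We obtain the same guarantees from ordinary rejection sampling, by adding a secret geometric variable to the exponent of its envelope constant. The analysis is self-contained and needs only the geometric distribution and Jensen's inequality. A short corollary covers the case where no bound on $d$ is public.

## 1 Introduction

**Differential privacy** [7] limits what an observer can learn about sensitive data from a published result. When the server is not trusted, a standard tool is **randomized response** [17], in which the user perturbs each entry of a vector independently. It satisfies **metric differential privacy** [1] for the Hamming distance.

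Many inputs are **sparse**: they have length $n$ but differ from a public reference vector in only $d\ll n$ places. Randomized response destroys this sparsity, and sending its output directly takes $\Omega(n)$ bits for a fixed budget $\varepsilon$.

Shared randomness lets the user send the index of a public candidate instead. Earlier private compressors based on rejection sampling [4, 5, 10] allow a failure or an error in the output distribution. The Poisson private representation (PPR) of Liu, Chen, Özgür and Li [14] is exact. Hillebrand, Suppakitpaisarn and Shibuya [13] run PPR on random chunks of the vector, and so reach communication $O(\varepsilon d)$ and time $O(d)$.

Other nearby results give different guarantees. Flamich et al. [11] truncate PPR, which gives up exactness. Patel et al. [15] represent sparse sets in small space with the per-entry error rate of randomized response. Bang and Lee [3] study exact simulation by fixed-length messages, for a prescribed maximum sparsity and under local rather than metric privacy. We know of no earlier proof of the result of [13] that avoids PPR.

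### 1.1 Our Contributions

We give a short proof of the main result of [13], which consists of Theorems 5–7 there together with exactness and constant-time access.

**Theorem 1.** *Fix $\alpha>1$ and $\beta>0$. For every $\varepsilon>0$, every finite alphabet, every reference vector and every public integer $m\ge1$, there is a protocol with shared randomness that has the following properties.*

1. *The message and the shared randomness jointly satisfy $2\alpha\varepsilon$-metric differential privacy.*
2. *The decoded vector has exactly the distribution of randomized response with budget $\varepsilon$. Any entry can be decoded in constant time.*
3. *If the input has $d$ non-trivial entries and $m=\beta\varepsilon d$, the expected communication is $O(\varepsilon d)$ bits.*
4. *If in addition $\varepsilon=O(1)$, the expected encoding time is $O(d)$.*

The conditions on $m$ and $\varepsilon$ are also those of the analysis in [13]. Section 4 gives explicit bounds for all $m$, $d$ and $\varepsilon$.

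Our protocol keeps three ideas of [13]: candidates drawn around the reference vector, random chunks, and likelihood ratios computed on the non-trivial entries only. It replaces the call to PPR by a rejection loop, and it assigns coordinates to chunks independently. The theorem is thus proved with a simpler encoder, and no result of [13] or [14] is used.

| Step | Proof through PPR | This proof |
|---|---|---|
| Privacy | [14, Thm. 4.7] and parallel composition | Shift one geometric variable |
| Exactness | Poisson process argument [14, Prop. 4.2] | Rejection sampling identity |
| Communication | Log-moment bound [14, Thm. 4.3] and a KL estimate | Jensen's inequality |
| Time per chunk | Reparametrized heap search over an infinite process [14, App. B] | Mean of a geometric variable |
| Total time | Hoeffding's comparison theorem and a differentiated generating function | One product of independent factors |

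The shift argument is not ours. It is the proof of the sparse vector technique [8], in the form given by Cohen, Lyu, Nelson, Sarlós and Stemmer [6], who run each private test only with a hidden random "pass probability". Geometric random dropping is also used for private selection by Ghazi et al. [12]. Our observation is that such dropping leaves a rejection sampler exact, adds only $O(1)$ expected bits to its index, and can be done without reading the dropped candidates.

## 2 Preliminaries

### 2.1 Geometric Variables and Integer Codes

We write $\mathrm{Geom}(q)$ for the position of the first success in independent trials with success probability $q$. It takes the value $t\ge1$ with probability $(1-q)^{t-1}q$, and its mean is $1/q$.

The Elias gamma code [9] writes an integer $t\ge1$ as $\lfloor\log_2t\rfloor$ zeros followed by the binary expansion of $t$. It is prefix-free and uses $2\lfloor\log_2 t\rfloor+1\le 1+3\ln t$ bits.

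### 2.2 Shared Randomness and Cost Model

As in [13], the user and the server share random values that are independent of the input, and any one value can be read in constant time. This idealizes a counter-based generator [16]. Reading an entry of the reference vector, arithmetic, elementary functions and private uniform draws also have unit cost. In particular, a geometric variable can be sampled in constant time by inversion.

### 2.3 Differential Privacy

Let $\Sigma=\{0,\dots,k-1\}$, and let $\mathcal H$ be the Hamming distance on $\Sigma^n$.

**Definition 1 (Metric differential privacy [1]).** A mechanism $\mathcal M$ satisfies $\varepsilon$-metric differential privacy if, for all inputs $v,v'$ and all events $E$,
$$\mathbb P[\mathcal M(v)\in E]\le e^{\varepsilon\mathcal H(v,v')}\,\mathbb P[\mathcal M(v')\in E].$$

For a protocol, $\mathcal M(v)$ is the message together with the shared randomness. It suffices to prove the inequality for each single message, for each fixed value of the shared randomness, and for $\mathcal H(v,v')=1$. The general case follows by summing, averaging, and changing one coordinate at a time.

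**Definition 2 (Randomized response).** On input $v\in\Sigma^n$, the output has independent entries, and entry $i$ equals $y$ with probability
$$p(y\mid v_i)=\frac{e^{\varepsilon\mathbf 1[y=v_i]}}{e^\varepsilon+k-1}.$$
We denote its distribution by $P_v$, and its marginal on a set $B$ of coordinates by $P_v^B$.

Throughout, $c\in\Sigma^n$ is the reference vector, $S=\{i:v_i\ne c_i\}$ and $d=|S|$. The user holds $v$ as the list $(i,v_i)_{i\in S}$.

## 3 Our Algorithm: Rejection Sampling with a Noisy Envelope

The shared randomness has two independent parts:

- a table $Z$ whose rows $Z_1,Z_2,\dots$ are independent samples of $P_c$;
- independent uniform numbers $U_1,\dots,U_n\in(0,1]$, which assign coordinate $i$ to chunk $h(i)=\lceil mU_i\rceil$.

Let $B_j=h^{-1}(j)$, $S_j=S\cap B_j$ and $d_j=|S_j|$. The likelihood ratio of a row $z$ on chunk $j$ is
$$L_j(z)=\frac{P_v^{B_j}(z|_{B_j})}{P_c^{B_j}(z|_{B_j})}=\prod_{i\in B_j}\frac{p(z_i\mid v_i)}{p(z_i\mid c_i)}. \tag{1}$$
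The factors outside $S_j$ equal $1$, and the others lie in $[e^{-\varepsilon},e^{\varepsilon}]$. Hence $e^{-\varepsilon d_j}\le L_j\le e^{\varepsilon d_j}$, and $L_j(Z_t)$ can be computed in time $O(1+d_j)$. Also $\mathbb E[L_j(Z_t)\mid h]=1$.

**Issue of Rejection Sampling: The Index Is Not Private.** Plain rejection sampling accepts row $t$ with probability $e^{-\varepsilon d_j}L_j(Z_t)$ and sends the first accepted index. For $v=c$ this index is always $1$, while for a neighbor of $c$ it can be larger. Awan and Rao [2, Prop. 9] describe this obstruction in general.

**Idea 1: A Noisy Envelope.** We replace the envelope $e^{\varepsilon d_j}$ by $e^{\varepsilon(d_j+G_j)}$, where $G_j\ge0$ is secret. Any valid envelope gives an exact sample. A small shift of $G_j$ compensates for a change of the input in all the rejections at once. We take
$$\mathbb P[G_j=g]=(1-\rho)\rho^g\quad(g=0,1,2,\dots),\qquad \rho=e^{-(\alpha-1)\varepsilon}. \tag{2}$$

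**Idea 2: Skipping Rows.** The extra factor $e^{-\varepsilon G_j}$ does not depend on the row. We therefore visit each row with this probability, and jump directly from one visited row to the next.

> **Algorithm 1: Encode**
>
> **Input:** the list $(i,v_i)_{i\in S}$ and the parameters $\varepsilon,\alpha,m$.
>
> 1. Split $S$ into $S_1,\dots,S_m$ using $h$.
> 2. For $j=1,\dots,m$, with fresh private randomness:
>    - Draw $G_j$ from (2) and set $t\gets0$.
>    - **Repeat** $t\gets t+\mathrm{Geom}(e^{-\varepsilon G_j})$ **until** a coin with bias $e^{-\varepsilon d_j}L_j(Z_t)$ shows heads.
>    - Set $K_j\gets t$.
> 3. Send $K_1,\dots,K_m$ in the Elias gamma code.

> **Algorithm 2: Decode**
>
> **Input:** the array $(K_1,\dots,K_m)$ and a coordinate $i$.
>
> Return $Y_i$, the $i$-th entry of row $K_{h(i)}$ of the table.

Every coin has bias in $[e^{-2\varepsilon d_j},1]$, so the loop ends almost surely for every table.

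The geometric jumps visit each row independently with probability $e^{-\varepsilon G_j}$. Given $h$, $Z$ and $G_j=g$, the index $K_j$ is therefore the first success in a sequence of independent trials:
$$\mathbb P[K_j=t\mid h,Z,G_j=g]=a_t\prod_{s<t}(1-a_s),\qquad a_s=e^{-\varepsilon(d_j+g)}L_j(Z_s). \tag{3}$$

## 4 Theoretical Analysis

We begin with privacy. In Theorems 2–5, the parameters $\varepsilon>0$, $\alpha>1$ and $m\ge1$ are arbitrary and fixed in advance.

**Theorem 2.** *Algorithm 1 satisfies $2\alpha\varepsilon$-metric differential privacy.*

*Proof.* Fix the shared randomness. Let $v$ and $v'$ differ in one coordinate, which lies in $B_j$, and mark quantities for $v'$ with a prime. The indices $K_1,\dots,K_m$ are independent, and only the distribution of $K_j$ can differ between the two inputs.

Pair the value $G_j=g$ for $v$ with the value
$$g'=g+1+d_j-d_j'\in\{g,\,g+1,\,g+2\}$$
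for $v'$. By (2), $\mathbb P[G_j=g]\le\rho^{-2}\,\mathbb P[G_j=g']$.

The products $L_j$ and $L_j'$ differ in one factor, by a ratio in $[e^{-\varepsilon},e^\varepsilon]$. Since $d_j'+g'=d_j+g+1$, the success probabilities in (3) for $(v,g)$ and $(v',g')$ satisfy
$$\frac{a_s'}{a_s}=e^{-\varepsilon}\,\frac{L_j'(Z_s)}{L_j(Z_s)}\in[e^{-2\varepsilon},1]\qquad\text{for every }s.$$
Thus $a_t\le e^{2\varepsilon}a_t'$ and $1-a_s\le1-a_s'$. Multiplying these bounds in (3) gives
$$\mathbb P_v[K_j=t,\ G_j=g]\le e^{2\varepsilon}\rho^{-2}\;\mathbb P_{v'}[K_j=t,\ G_j=g'].$$
We have $e^{2\varepsilon}\rho^{-2}=e^{2\alpha\varepsilon}$, and the map $g\mapsto g'$ is injective. Summing over $g$ yields $\mathbb P_v[K_j=t]\le e^{2\alpha\varepsilon}\,\mathbb P_{v'}[K_j=t]$. ∎

**Theorem 3.** *The decoded vector $Y$ has distribution $P_v$.*

*Proof.* Condition on $h$ and $G_j$, and put $q=e^{-\varepsilon(d_j+G_j)}$. By (1), a given row equals $y$ on $B_j$ and succeeds with probability
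$$P_c^{B_j}(y)\cdot q\,\frac{P_v^{B_j}(y)}{P_c^{B_j}(y)}=q\,P_v^{B_j}(y).$$
Summing over $y$, the row succeeds with probability $q$. The rows are independent, so
$$\mathbb P\big[K_j=t,\ Y|_{B_j}=y\;\big|\;h,G_j\big]=(1-q)^{t-1}q\cdot P_v^{B_j}(y). \tag{4}$$
Hence $Y|_{B_j}\sim P_v^{B_j}$ given $h$. Different chunks use disjoint columns of the table and separate private coins, so they are independent given $h$. Therefore $Y\sim P_v$. ∎

We next bound the two costs.

**Theorem 4.** *The expected message length is at most $3\varepsilon d+\left(1+\frac3{\alpha-1}\right)m$ bits.*

*Proof.* By (4), given $h$ and $G_j$, the index $K_j$ is geometric with mean $e^{\varepsilon(d_j+G_j)}$. Jensen's inequality gives $\mathbb E[\ln K_j]\le\varepsilon\,\mathbb E[d_j]+\varepsilon\,\mathbb E[G_j]$. By (2),
$$\varepsilon\,\mathbb E[G_j]=\frac{\varepsilon}{e^{(\alpha-1)\varepsilon}-1}\le\frac1{\alpha-1}.$$
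Now sum the bounds $1+3\ln K_j$ on the code lengths, using $\sum_jd_j=d$. ∎

**Theorem 5.** *The expected encoding time is*
$$O\!\left(m+d\,\exp\!\Big(\varepsilon+\frac{(e^\varepsilon-1)d}{m}\Big)\right),$$
*where the constant depends only on $\alpha$.*

*Proof.* Condition on $h$, on $G_j$, and on the whole sequence of jumps in chunk $j$, drawn in advance. The jumps do not depend on the table, so they lead to independent samples of $P_c$. The coins therefore show heads independently, each with probability $e^{-\varepsilon d_j}$.

The loop thus runs $e^{\varepsilon d_j}$ times on average, at cost $O(1+d_j)$ per iteration. Its expected cost given $h$ is $O(1+d_je^{\varepsilon d_j})$, since it runs only once when $d_j=0$.

For $i\in S$, each of the other $d-1$ elements of $S$ falls in the chunk of $i$ independently with probability $1/m$. Hence
$$\mathbb E\Big[\sum_{j=1}^m d_je^{\varepsilon d_j}\Big]=\sum_{i\in S}\mathbb E\big[e^{\varepsilon d_{h(i)}}\big]=d\,e^\varepsilon\Big(1+\frac{e^\varepsilon-1}{m}\Big)^{d-1}\le d\,\exp\!\Big(\varepsilon+\frac{(e^\varepsilon-1)d}{m}\Big).$$
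Splitting $S$ takes time $O(m+d)$. Writing the message takes expected time $O(m+\varepsilon d)$ by Theorem 4. Both are within the stated bound. ∎

*Proof of Theorem 1.* Theorems 2 and 3 give privacy and exactness, and Algorithm 2 makes three lookups. For $m=\beta\varepsilon d$, Theorem 4 gives $O(\varepsilon d)$ bits. The exponent in Theorem 5 becomes $\varepsilon+(e^\varepsilon-1)/(\beta\varepsilon)$. It is bounded when $\varepsilon=O(1)$, so the time is $O(d)$. ∎

## 5 Potential Applications

Our protocol outputs the same distribution as that of [13], so it serves the applications proposed there: adjacency lists, user ratings and genomic variants. In these settings $d$ is a degree, a number of ratings or a number of variants, and it may itself be sensitive.

The message reveals $m$. Theorem 2, like the privacy proof in [13], therefore requires $m$ to be independent of the input. A public bound $\bar d\ge d$ suffices: with $m=\lceil\beta\varepsilon\bar d\rceil$, Theorems 4 and 5 give costs $O(1+\varepsilon\bar d)$ and $O(\bar d)$. Without such a bound, $m$ can be chosen by the Laplace mechanism [7] within the same total budget.

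**Corollary 1.** *Fix $\alpha>1$ and $\varepsilon_0>0$, and let $0<\varepsilon\le\varepsilon_0$. There is a protocol that uses no public information about $d$ and has properties 1 and 2 of Theorem 1. On every input, it uses $O(1+\varepsilon d)$ expected bits and $O(1+d)$ expected time.*

*Proof.* Let $b=1/(\alpha-1)$ and $\kappa=(e^{\varepsilon_0}-1)/\varepsilon_0$, so that $e^\varepsilon-1\le\kappa\varepsilon$ by convexity. The user privately draws $W$ with density $e^{-|w|/b}/(2b)$ and sends
$$m=\big\lceil\max\{\varepsilon d+W,\ 2\kappa b\}\big\rceil$$
in the Elias gamma code. The user then runs Algorithm 1 with this $m$ and with $(1+\alpha)/2$ in place of $\alpha$. Property 2 holds for each value of $m$.

Changing one coordinate moves $\varepsilon d$ by at most $\varepsilon$. The probability of any value of $m$ therefore changes by a factor of at most $e^{\varepsilon/b}=e^{(\alpha-1)\varepsilon}$. Given $m$, Theorem 2 contributes a factor $e^{(1+\alpha)\varepsilon}$. The product is $e^{2\alpha\varepsilon}$.

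Since $\mathbb E|W|=b$, we have $\mathbb E[m]\le\varepsilon d+O(1)$, and Theorem 4 bounds the communication. Finally, $\varepsilon d\le m+|W|$ and $m\ge2\kappa b$, so
$$\frac{(e^\varepsilon-1)d}{m}\le\kappa+\frac{|W|}{2b}.$$
As $\mathbb E[e^{|W|/(2b)}]=2$, averaging the bound of Theorem 5 over $m$ gives time $O(1+d)$. ∎

## 6 Conclusion

Rejection sampling with one secret geometric variable per chunk gives all the guarantees of Hillebrand, Suppakitpaisarn and Shibuya, including the privacy factor $2\alpha$ for every $\alpha>1$.

PPR remains the more general tool, because its message length is governed by the KL divergence rather than by the largest likelihood ratio. The proof in [13] bounds that divergence by $\varepsilon d$, so this extra strength is not needed for the theorem. We have not compared the two encoders experimentally.

## References

[1] M. Andrés, N. Bordenabe, K. Chatzikokolakis, C. Palamidessi. Geo-indistinguishability: Differential privacy for location-based systems. CCS 2013.

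[2] J. Awan, V. Rao. Privacy-aware rejection sampling. JMLR, 2023. arXiv:2108.00965.

[3] J. Bang, S. Lee. What the collector learns from compressed randomized response. arXiv:2612.26805, 2026.

[4] R. Bassily, A. Smith. Local, private, efficient protocols for succinct histograms. STOC 2015.

[5] M. Bun, J. Nelson, U. Stemmer. Heavy hitters and the structure of local privacy. ACM Transactions on Algorithms, 2019.

[6] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Generalized private selection and testing with high confidence. ITCS 2023. arXiv:2211.12063.

[7] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[8] C. Dwork, M. Naor, O. Reingold, G. Rothblum, S. Vadhan. On the complexity of differentially private data release. STOC 2009.

[9] P. Elias. Universal codeword sets and representations of the integers. IEEE Transactions on Information Theory, 1975.

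[10] V. Feldman, K. Talwar. Lossless compression of efficient private local randomizers. ICML 2021. arXiv:2102.12099.

[11] G. Flamich, Ö. S. Güner, Y. Liu, D. Gündüz. Scalable differentially private data compression via diffusion and stochastic codes. arXiv:2607.03392, 2026.

[12] B. Ghazi, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, C. Zhang. Private hyperparameter tuning with ex-post guarantee. 2025.

[13] Q. Hillebrand, V. Suppakitpaisarn, T. Shibuya. Communication-efficient publication of sparse vectors under differential privacy. arXiv:2506.20234, 2025. A conference version appeared at AsiaCCS 2026; our comments and theorem numbers refer to the arXiv version.

[14] Y. Liu, W.-N. Chen, A. Özgür, C. T. Li. Universal exact compression of differentially private mechanisms. NeurIPS 2024. arXiv:2405.20782.

[15] S. Patel, G. Persiano, J. Y. Seo, K. Yeo. Differentially private set representations. NeurIPS 2024. arXiv:2501.16680.

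[16] J. Salmon, M. Moraes, R. Dror, D. Shaw. Parallel random numbers: As easy as 1, 2, 3. SC 2011.

[17] S. Warner. Randomized response: A survey technique for eliminating evasive answer bias. Journal of the American Statistical Association, 1965.
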